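# How many modes can a mixture of centered Erdős–Rényi distributions have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered Erdős–Rényi distribution has one mode, but a mixture of $k$ of them can have far more than $k$ local modes. For graphs with $M$ possible edges and dispersions at most a fixed $\alpha<1/2$, we show that the logarithm of the largest possible number of local modes is asymptotic to
$$\frac{\log(k/\log M)\,\log(M/\log k)}{(1-2\alpha)\log\{(1-\alpha)/\alpha\}}$$
whenever $k/\log M$ and $M/\log k$ both diverge. Modes other than the centers are possible exactly when the dispersions sum to more than one. With dispersions and network size unrestricted, the largest number of local modes lies between $(\pi/2)^{k^2-O(k\log k)}$ and $2^{k^2}$.

## 1 Introduction

A population of networks on a common node set is often summarized by a few representative graphs. The centered Erdős–Rényi (CER) distribution of Lunagómez et al. (2021) has one such graph, its center, which is also its only mode. Barile et al. (2026) study this distribution further, and count the modes of a generalization that serves as a conjugate prior. For heterogeneous populations, CER kernels are combined in mixtures (Mantziou et al., 2024; Barile et al., 2025). It is then natural to ask whether the peaks of a mixture are its centers and, if not, how many peaks there can be.

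The question has a long history for Gaussian mixtures (e.g., Améndola et al., 2020; Nguyen, 2026). Montúfar and Morton (2015, Section 3.3) raise it for mixtures of $k$ product distributions. They prove that at most $k$ states can be more probable than all their neighbors together, and show by example that ordinary modes can be more numerous. A CER mixture with equal weights and dispersions is also an associative memory with exponential interaction (Demircigil et al., 2017). Unintended stable states of such memories have been constructed for random patterns (Gayrard, 2025), following the work of Amit et al. (1985) on the Hopfield model. We are not aware of a worst-case count for the CER kernel.

Our main contribution is this count for dispersions bounded by a fixed $\alpha<1/2$. We find the order of its logarithm for all numbers of components and all network sizes. We also find the leading constant, provided that each of the two sizes is subexponential in the other. In addition, we identify the exact threshold at which modes other than the centers appear, and we bound the count when the dispersions are unrestricted.

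## 2 CER mixtures and their modes

Let $\mathcal G_{\mathcal V}$ be the space of simple undirected graphs on $N$ labeled nodes. We identify a graph with its edge set, a subset of the $M=\binom N2$ node pairs, so that the Hamming distance is $d_{\rm H}(G,G')=|G\triangle G'|$. The incidence between pairs plays no role, and we allow $M$ to be any positive integer. Logarithms are natural.

### 2.1 A characterization of the modes

The CER distribution with center $C$ and dispersion $\alpha\in(0,1/2)$ has probability mass function $p_{\rm CER}(G;C,\alpha)=\alpha^{d_{\rm H}(G,C)}(1-\alpha)^{M-d_{\rm H}(G,C)}$. A mixture with $k$ components is
$$p(G)=\sum_{h=1}^k w_h\,p_{\rm CER}(G;C_h,\alpha_h),\tag{1}$$
where the weights are positive and sum to one. The centers need not be distinct.

**Definition 1.** A graph $G$ is a *mode of radius* $\rho$ of (1) if $p(G)>p(G')$ whenever $1\le d_{\rm H}(G,G')\le\rho$. A *mode* is a mode of radius one. A mode is *spurious* if it is not one of the centers.

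Modes are thus strict local maxima, as in Montúfar and Morton (2015). Put $\kappa_h=(1-2\alpha_h)/\{\alpha_h(1-\alpha_h)\}$, and define the *votes* at $G$ by
$$u_h(G)\propto \kappa_h\,w_h\,p_{\rm CER}(G;C_h,\alpha_h),\qquad \sum_{h=1}^k u_h(G)=1.$$
When the dispersions are equal, these are the usual allocation probabilities. The proofs for this section are in Appendix A.

**Proposition 1.** *A graph $G$ is a mode of (1) if and only if, for every pair $e$,*
$$\sum_{h:\ e\in G\triangle C_h}u_h(G)<\sum_{h=1}^k\alpha_h\,u_h(G).\tag{2}$$

In particular, if all dispersions are at most $\alpha$, then at every pair a mode agrees with centers that hold more than $1-\alpha$ of the votes.

### 2.2 The threshold for spurious modes

**Proposition 2.** *Fix $\alpha_1,\dots,\alpha_k\in(0,1/2)$.*

*(a) If $\sum_h\alpha_h\le1$, then (1) has no spurious mode, for any $M$, centers and weights.*

*(b) If $\sum_h\alpha_h>1$ and $M$ is large enough, then some choice of centers and weights gives at least $k+1$ modes.*

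Part (a) requires no separation between the centers.

## 3 The largest number of modes

### 3.1 Bounded dispersion

Let $m_\alpha(k,M)$ be the largest number of modes of a mixture (1) with $\max_h\alpha_h\le\alpha$. For $k,M\ge2$, write
$$a=\log\Big(1+\frac{k}{\log M}\Big),\qquad b=\log\Big(1+\frac{M}{\log k}\Big),\qquad J(\alpha)=(1-2\alpha)\log\frac{1-\alpha}{\alpha}.$$
Here $J(\alpha)$ is the Kullback–Leibler divergence between two CER distributions with dispersion $\alpha$ whose centers differ by one edge. Our main result, proved in Appendix B, is the following.

**Proposition 3.** *Fix $\alpha\in(0,1/2)$.*

*(a) If $k/\log M\to\infty$ and $M/\log k\to\infty$, then*
$$\log m_\alpha(k,M)=\{1+o(1)\}\,\frac{ab}{J(\alpha)}.$$

*(b) For any fixed integer $\rho\ge1$, part (a) remains true if the weights must be equal, all dispersions must equal $\alpha$, and only modes of radius $\rho$ are counted.*

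*(c) There are constants $c_1,c_2>0$, depending only on $\alpha$, such that $c_1ab\le\log m_\alpha(k,M)\le c_2ab$ for all $k,M\ge2$.*

In the range where $a\sim\log k$ and $b\sim2\log N$, part (a) takes a simpler form.

**Corollary 1.** *Fix $\alpha\in(0,1/2)$, and let $k,N\to\infty$ with $\log\log N=o(\log k)$ and $\log\log k=o(\log N)$. Then*
$$m_\alpha\Big(k,\binom N2\Big)=N^{\{2+o(1)\}\log k/J(\alpha)}.$$

When $k$ is a power of $N$, the worst case is therefore larger than any polynomial in $N$, but only quasi-polynomial. By part (b), this is not an effect of unequal weights or of comparing a graph only with its nearest neighbors.

An upper bound of order $\log k\log M$ for $\log m_\alpha$ follows from Proposition 1 and Maurey's sampling argument (see Carl, 1985). Alon et al. (2014) show that the same order is attained by logarithmic covering numbers of matrices. These arguments do not give the constant in (a), and they do not produce modes.

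Our upper bound measures the information that a random mode carries about a center drawn according to its votes. For the lower bound, we start from a distribution of centers under which the graphs of interest tie. A small parity perturbation breaks the ties in favor of roughly $(M/t)^t$ graphs with $t$ edges, and roughly $\exp\{tJ(\alpha)\}\log M$ sampled centers suffice to preserve the resulting peaks.

### 3.2 Unrestricted dispersion

Let $m(k)$ be the supremum of the number of modes of (1) over all $M$, centers, weights and dispersions. The next result, proved in Appendix C, shows that it is finite.

**Proposition 4.** *(a) For $k=1,\dots,5$, the values of $m(k)$ are $1,2,4,12,81$.*

*(b) As $k\to\infty$, $(\pi/2)^{k^2-O(k\log k)}\le m(k)\le 2^{k^2}$.*

By Proposition 3(c), $\sup_M\log m_\alpha(k,M)$ has order $k$ for each fixed $\alpha$. The order $k^2$ thus requires dispersions approaching $1/2$. We have not closed the gap between the bases $\pi/2$ and $2$.

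## 4 Numerical illustrations

For the dispersions $\alpha=0.1,0.2,0.3$ used in the simulations of Barile et al. (2026), the constant $2/J(\alpha)$ in Corollary 1 is about $1.14$, $2.40$ and $5.90$. By Proposition 2, spurious modes first become possible with $11$, $6$ and $4$ components, respectively.

As an example, let $N=4$ and $\alpha=0.2$, and give equal weights to the six one-edge graphs. Each center has probability $(0.8^6+5\cdot0.2^2\cdot0.8^4)/6\approx0.0573$, while the empty graph has probability $0.2\cdot0.8^5\approx0.0655$. The empty graph is a mode, and none of the centers is.

The memory model of Demircigil et al. (2017) corresponds to equal weights and $\alpha=1/\{1+\exp(2)\}\approx0.119$, for which $J(\alpha)=2\tanh 1$. It has no spurious strictly stable state when at most eight patterns are stored, and Proposition 3(b) describes its worst case for $k$ patterns on $M$ neurons.

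# Appendices

We will use two monotonicity properties. Splitting a component increases $k$ without changing $p$. Adding a pair that belongs to no center, and replacing $w_h$ by a multiple of $w_h/(1-\alpha_h)$, increases $M$ and preserves every mode. Hence $m_\alpha(k,M)$ and $m(k)$ are nondecreasing in their arguments.

## Appendix A. CER mixtures: proofs

*Proof of Proposition 1.* Flipping the pair $e$ multiplies the $h$th term of (1) by $(1-\alpha_h)/\alpha_h$ if $e\in G\triangle C_h$, and by $\alpha_h/(1-\alpha_h)$ otherwise. In both cases the factor equals $1+\kappa_h(\mathbb 1_{\{e\in G\triangle C_h\}}-\alpha_h)$. The change in $p$ is therefore a positive multiple of $\sum_hu_h(G)(\mathbb 1_{\{e\in G\triangle C_h\}}-\alpha_h)$. ∎

*Proof of Proposition 2.* (a) Let $G$ be a spurious mode, and put $\bar\alpha=\sum_h\alpha_hu_h(G)$. Each center differs from $G$ at some pair, so (2) gives $u_h(G)<\bar\alpha$ for every $h$. Multiplying by $\alpha_h$ and summing yields $\bar\alpha<\bar\alpha\sum_h\alpha_h$, that is, $\sum_h\alpha_h>1$.

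(b) Take disjoint centers with $n$ edges each, and choose the weights so that $u_h(\emptyset)=1/k$ for all $h$. At the empty graph, the left side of (2) is at most $1/k$ and the right side exceeds $1/k$, so $\emptyset$ is a mode. With $q_h=\alpha_h/(1-\alpha_h)<1$, we have $u_i(C_h)/u_h(C_h)=(q_iq_h)^n$ for $i\ne h$. Hence $u_h(C_h)\to1$ as $n\to\infty$, and every center also satisfies (2) when $n$ is large. ∎

## Appendix B. Bounded dispersion: proofs

Write $J=J(\alpha)$. In B.1 and B.2, limits are taken as $\min(a,b)\to\infty$, which forces $k,M\to\infty$. We first note that
$$\log(k/b)\sim a,\qquad \log(M/a)\sim b.\tag{3}$$
Indeed, $a=\log(k/\log M)+o(1)$, and eventually $1\le b\le\log M$. If $\log k\le\sqrt M$, then $b\ge\frac12\log M$, so $\log(k/b)=a+O(1)$. Otherwise $\log M\le2\log\log k$, and both $a$ and $\log(k/b)$ are asymptotic to $\log k$. The second relation follows by exchanging $k$ and $M$.

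### B.1 The upper bound

Let $H$ and $I$ denote entropy and mutual information, let $H_2$ be the binary entropy function, and put
$$\phi(\xi)=H_2\{\alpha+(1-2\alpha)\xi\}-H_2(\alpha).$$
This is the mutual information between a Bernoulli$(\xi)$ variable and a copy flipped with probability $\alpha$. Mrs. Gerber's lemma (Wyner and Ziv, 1973) states that $\phi(\xi)$ is a convex function of $H_2(\xi)$ for $\xi\in[0,1/2]$. Since both vanish at zero, $H_2/\phi$ is nonincreasing on $(0,1/2]$.

**Lemma 1.** *For every integer $s\ge1$ and every $\xi\in(0,1/2]$,*
$$\log m_\alpha(k,M)\le\log\binom{k+s}{s}+MH_2(\xi)+\frac{H_2(\xi)}{\phi(\xi)}\log\Big(1+\frac ks\Big).\tag{4}$$
*Moreover, $m_\alpha(k,M)\le2^{\,k+\lceil k/(1-2\alpha)\rceil}$.*

*Proof.* Fix a mixture with dispersions at most $\alpha$, and put $K=H_2(\xi)/\phi(\xi)$. Let $X$ be a random mode with an arbitrary distribution, and draw $Z\in\{1,\dots,k\}$ with $\Pr(Z=h\mid X)=u_h(X)$. We claim that
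$$H(X)\le MH_2(\xi)+K\,I(X;Z).\tag{5}$$

We argue by induction on the size of the support of $X$. Let $X_e=\mathbb 1_{\{e\in X\}}$, and let $\xi_e$ be the probability of its less likely value. If $\xi_e<\xi$ for every $e$, then $H(X)\le MH_2(\xi)$ by subadditivity. This covers the base case.

Otherwise, pick $e$ with $\xi_e\ge\xi$, and put $Y=\mathbb 1_{\{e\in C_Z\}}$. By (2), the probabilities $\varepsilon_x=\Pr(Y\ne x\mid X_e=x)$, $x=0,1$, are smaller than $\alpha$. Let $g$ be the affine function with $g(\varepsilon_0)=\alpha$ and $g(1-\varepsilon_1)=1-\alpha$. Its slope lies in $(0,1]$, so it maps $[0,1]$ into itself. Draw $Y'$ from the Bernoulli distribution with mean $g(Y)$. Given either value of $X_e$, we have $Y'\neq X_e$ with probability exactly $\alpha$. By data processing and the monotonicity of $H_2/\phi$,
$$I(X_e;Z)\ge I(X_e;Y')=\phi(\xi_e)\ge H(X_e)/K.$$
Conditioning on $X_e$ reduces the support of $X$ and leaves the law of $Z$ given $X$ unchanged. The induction hypothesis gives $H(X\mid X_e)\le MH_2(\xi)+K\,I(X;Z\mid X_e)$. Adding $H(X_e)\le K\,I(X_e;Z)$ and using the chain rules proves (5).

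Now classify the modes by the integers $y_h=\lfloor su_h(G)\rfloor$, $h=1,\dots,k$. These sum to at most $s$, so there are at most $\binom{k+s}s$ classes. Let $X$ be uniform on one class, and let $Q$ be the probability vector with $Q_h\propto y_h+1$. Then $Q_h\ge su_h(X)/(k+s)$, and so
$$I(X;Z)\le\mathbb E\sum_hu_h(X)\log\frac{u_h(X)}{Q_h}\le\log\Big(1+\frac ks\Big).$$
Since $H(X)$ is the logarithm of the size of the class, (5) yields (4).

Finally, take $s=\lceil k/(1-2\alpha)\rceil$. Two modes in the same class have vote vectors at $\ell^1$ distance less than $k/s\le1-2\alpha$. If they differed at $e$, the centers containing $e$ would hold more than $1-\alpha$ of the votes at one mode and less than $\alpha$ at the other, a contradiction. Each class thus contains one mode, and $\binom{k+s}{s}\le2^{k+s}$. ∎

*Proof of the upper bound in Proposition 3(a) and (b).* Fix $\delta>0$, and take $s=\lceil\delta b\rceil$ and $\xi=\delta a/M$. By (3), $\log(1+k/s)\sim a$ and $\log(1/\xi)\sim b$, so that $\xi\to0$. Hence
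$$\log\binom{k+s}s\le s\{1+\log(1+k/s)\}\sim\delta ab,\qquad MH_2(\xi)\sim\delta ab.$$
Since $\phi'(0)=J$, we also have $H_2(\xi)/\phi(\xi)\sim b/J$. Thus (4) gives $\log m_\alpha(k,M)\le\{1/J+2\delta+o(1)\}ab$, and $\delta$ is arbitrary. ∎

### B.2 The lower bound

The construction combines the linear-code construction of variables with limited independence (Alon et al., 1986) with a truncation familiar from importance sampling (Chatterjee and Diaconis, 2018).

*Proof of the lower bound in Proposition 3(a) and (b).* Put $q=\alpha/(1-\alpha)$. For a center $C$, let $\lambda_e=1/q$ if $e\in C$ and $\lambda_e=q$ otherwise. Then
$$\Lambda_G(C):=\frac{p_{\rm CER}(G;C,\alpha)}{p_{\rm CER}(\emptyset;C,\alpha)}=\prod_{e\in G}\lambda_e.$$
If all dispersions equal $\alpha$, the weights are equal and the centers all have the same number of edges, then
$$p(G)\propto\sum_{h=1}^k\Lambda_G(C_h).\tag{6}$$
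We construct a random center of constant size for which $F(G)=\mathbb E\,\Lambda_G(C)$ has many peaks, and then sample it $k$ times.

*Step 1: parameters.* Fix $\delta\in(0,1)$ and an integer $r>2\rho$. For $\varepsilon>0$, define $\beta$, $\gamma_\pm$ and $\gamma'_\pm$ by
$$\beta^{\rho+1}(1+\varepsilon^r)=1,\qquad \frac{\gamma_\pm}{q}+(1-\gamma_\pm)q=\beta(1\pm\varepsilon),\qquad\gamma'_\pm=\frac{\gamma_\pm}{q\beta(1\pm\varepsilon)}.$$
As $\varepsilon\to0$, we have $\beta\uparrow1$, $\gamma_\pm\to\alpha$ and $\gamma'_\pm\to1-\alpha$. Fix $\varepsilon$ so small that $\beta>q$, $\gamma_\pm\in(0,1)$ and
$$(2\gamma'_\pm-1)\log(1/q)-\log\beta\le J+\delta.\tag{7}$$
Fix also an integer $R$ with $q+\rho q^{-\rho}/R\le\beta$. None of these quantities depends on $k$ or $M$.

Let $t$ be the largest multiple of $r$ with $t(J+2\delta)\le(1-\delta)a$, and let $L=\lfloor M/\{(R+1)t\}\rfloor$. Then $t\to\infty$, and $\log L\sim b$ by (3). Set aside $t/r$ disjoint *blocks*, each made of $r$ *parts* of $L$ pairs. From the remaining pairs, set aside $R$ disjoint *reserves* of $tL$ pairs each.

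*Step 2: one block.* Give the pairs of a block labels $x_e\in\mathbb F_2^\ell$ so that no nonempty set of at most $2\rho$ pairs has label sum zero. Each new label must avoid at most $(rL)^{2\rho-1}$ values, so a greedy choice succeeds for some $\ell$ with $2^\ell\le(rL)^{2\rho}$.

A *transversal* consists of one pair from each part. Some vector is the label sum of at least $L^r/(rL)^{2\rho}$ transversals, which we call *good*. Add this vector to every label in the first part. Good transversals now have sum zero, and the sum of any set that meets every part an even number of times is unchanged.

Draw $\zeta$ uniformly from $\mathbb F_2^\ell$. Independently, draw signs $\sigma_1,\dots,\sigma_r$ uniformly subject to $\prod_i\sigma_i=1$. For $e$ in part $i$, put $\chi_e=\sigma_i(-1)^{\langle x_e,\zeta\rangle}$. Given $(\zeta,\sigma)$, include the pairs in $C$ independently, with probability $\gamma_+$ if $\chi_e=1$ and $\gamma_-$ otherwise. For any subset $G'$ of the block,
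$$F(G')=\beta^{|G'|}\,\mathbb E\prod_{e\in G'}(1+\varepsilon\chi_e)=\beta^{|G'|}\sum_{S\subseteq G'}\varepsilon^{|S|}\,\mathbb E\prod_{e\in S}\chi_e.$$
The last expectation is one if $S$ has label sum zero and meets all parts with the same parity. It is zero otherwise.

Let $G$ be a good transversal, let $d_{\rm H}(G,G')\le\rho$, and let $S\subseteq G'$ contribute to this sum. Put $S'=S$ if the common parity is even, and $S'=S\triangle G$ if it is odd. Then $S'$ meets every part an even number of times, has sum zero, and satisfies $|S'\setminus G|\le\rho$. As $G$ has one pair in each part, $|S'\cap G|\le|S'\setminus G|$. Hence $|S'|\le2\rho$, which forces $S'=\emptyset$. Therefore $S\in\{\emptyset,G\}$, and
$$F(G')=\beta^{|G'|}\big(1+\varepsilon^r\mathbb 1_{\{G\subseteq G'\}}\big).$$
If $G'$ strictly contains $G$, then $F(G')/F(G)\le\beta$. If it does not contain $G$, then $F(G')/F(G)\le\beta^{-\rho}/(1+\varepsilon^r)=\beta$.

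*Step 3: the whole center.* Generate the blocks independently. Then choose a reserve uniformly and independently, and add as many of its pairs as are needed to make $|C|=tL$.

A *target* is a union of good transversals, one from each block. A target $G$ has $t$ edges and satisfies $F(G)\ge\beta^t$. We claim that
$$F(G')\le\beta F(G)\qquad\text{whenever }1\le d_{\rm H}(G,G')\le\rho.\tag{8}$$
If $G'$ lies within the blocks, this follows from Step 2 and independence. Otherwise, $G'$ has between one and $\rho$ pairs outside the blocks. Given the blocks, $C$ contains at least one of them with probability at most $\rho/R$. The conditional mean of the product of their factors $\lambda_e$ is thus at most $q+\rho q^{-\rho}/R\le\beta$. The product of the remaining factors has mean at most $F(G)$, and (8) follows.

*Step 4: sampling.* Let $C_1,\dots,C_k$ be independent copies of $C$, and fix a target $G$. Put
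$$Y=\Lambda_G(C)/F(G),\qquad B=\exp\{t(J+2\delta)\},\qquad\tau=\frac{(\log q)^2}{\delta^2t}.$$
Consider the tilted law with density $Y$. Under this law, and given the variables $(\zeta,\sigma)$ of all blocks, the pairs of $G$ belong to $C$ independently, each with probability $\gamma'_+$ or $\gamma'_-$. Moreover, $\log Y\le\sum_{e\in G}\log(\lambda_e/\beta)$. By (7), this sum has conditional mean at most $t(J+\delta)$, and its conditional variance is at most $t(\log q)^2$. Chebyshev's inequality gives
$$\mathbb E\big[Y\mathbb 1_{\{Y>B\}}\big]\le\tau.$$
Using the subscript $h$ for evaluation at $C_h$, Markov's inequality shows that
$$\frac1k\sum_hY_h\mathbb 1_{\{Y_h>B\}}\le4\tau\tag{9}$$
with probability at least $3/4$.

Put $\eta=1-\beta$ and $D=q^{-\rho}$. For $G'$ as in (8), let $\Delta=\Lambda_{G'}/\Lambda_G-1$, so that $|\Delta|\le D$ and $\mathbb E[Y\Delta]\le-\eta$. The variable $V=Y\Delta\mathbb 1_{\{Y\le B\}}$ satisfies
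$$\mathbb EV\le-\eta+D\tau,\qquad|V|\le DB,\qquad\mathbb EV^2\le D^2B.$$
By Bernstein's inequality,
$$\Pr\Big(\frac1k\sum_hV_h>\mathbb EV+\frac\eta2\Big)\le\exp\Big(-\frac{k\eta^2}{12D^2B}\Big).\tag{10}$$
Since $k=\{\exp(a)-1\}\log M$ and $B\le\exp\{(1-\delta)a\}$, we have $k/(B\log M)\to\infty$. There are at most $(M+1)^\rho$ choices of $G'$, so the events in (10) eventually have total probability at most $1/4$.

Combining this with (9) and $\tau\to0$, we find that eventually, with probability at least $1/2$,
$$\frac1k\sum_hY_h\Delta_h\le-\frac\eta2+5D\tau<0\qquad\text{for all such }G'.$$
By (6), the left side is a positive multiple of $p(G')-p(G)$. Hence $G$ is a mode of radius $\rho$ with probability at least $1/2$. All these bounds are uniform over targets.

*Step 5: counting.* By linearity of expectation, some realization of the centers makes at least half of the targets modes of radius $\rho$. The logarithm of their number is at least
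$$\frac tr\{r\log L-2\rho\log(rL)\}-\log2\sim\Big(1-\frac{2\rho}r\Big)\frac{1-\delta}{J+2\delta}\,ab.$$
Since $\delta$ may be arbitrarily small and $r$ arbitrarily large, the proof is complete. ∎

### B.3 The remaining range

*Proof of Proposition 3(c).* For $M=2$, the equally weighted mixture with dispersion $\alpha$, centered at the empty set and at the set of both pairs, has two modes. By monotonicity, $m_\alpha(k,M)\ge2$ for all $k,M\ge2$. Any finite set of values of $(k,M)$ can therefore be absorbed in the constants.

By part (a), there is $A\ge1$ such that $\log m_\alpha(k,M)$ lies between $ab/(2J)$ and $2ab/J$ whenever $a,b\ge A$.

Suppose that $a<A$, so that $k<\exp(A)\log M$. Then $a$ has order $k/\log M$ and $b$ has order $\log M$, so $ab$ has order $k$. The upper bound follows from the last assertion of Lemma 1. For the lower bound, decrease $M$ to $M'=\lfloor\exp\{k\exp(-A)\}\rfloor$. As $k\to\infty$, the values associated with $(k,M')$ satisfy $a\ge A$ and $b\sim k\exp(-A)$. Hence $\log m_\alpha(k,M')$ is at least a constant multiple of $k$ for large $k$. For bounded $k$, use $m_\alpha(k,M)\ge2$.

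The case $b<A$ is symmetric, with the upper bound supplied by $m_\alpha(k,M)\le2^M$. ∎

## Appendix C. Unrestricted dispersion: proofs

The *type* of a pair $e$ is the vector $v_e\in\{-1,1\}^k$ whose $h$th entry is $1$ exactly when $e\in C_h$. A *majority rule* is a function $v\mapsto\operatorname{sign}\langle u,v\rangle$ on $\{-1,1\}^k$, where $u$ has positive entries and none of the inner products vanishes.

Let $G$ be a mode. By (2), $\langle u(G),v_e\rangle$ is positive for $e\in G$ and negative otherwise. A small perturbation of $u(G)$ preserves these signs and defines a majority rule, which determines $G$. Hence
$$m(k)\le\text{the number of majority rules in }k\text{ variables}.\tag{11}$$
The lower bounds use the following lemma.

**Lemma 2.** *Let $\mathcal T\subseteq\{-1,1\}^k$, let $\mu_v>0$ for $v\in\mathcal T$, and let $c_h>0$ and $s_h\in\{0,1\}$ for $h=1,\dots,k$. For $f:\mathcal T\to\{-1,1\}$, put*
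$$U_h(f)=c_h\exp\Big\{s_h\sum_{v\in\mathcal T}\mu_vf(v)v_h\Big\}.$$
*Call $f$ stable if $f(v)\langle U(f),v\rangle>0$ for all $v\in\mathcal T$. Then $m(k)$ is at least the number of stable functions.*

*Proof.* Take $\lceil n\mu_v\rceil$ pairs of each type $v\in\mathcal T$; this defines $M$ and the centers. Put
$$\theta_h=\frac{s_h}{n}+\frac1{n^2},\qquad\alpha_h=\frac1{1+\exp(2\theta_h)},\qquad w_h\propto \frac{c_h(2\cosh\theta_h)^M}{\kappa_h}.$$
For the graph $G_f=\{e:f(v_e)=1\}$, as $n\to\infty$,
$$u_h(G_f)\propto c_h\exp\Big\{\theta_h\sum_v\lceil n\mu_v\rceil f(v)v_h\Big\}\longrightarrow U_h(f).$$
The right side of (2) tends to $1/2$. If $f$ is stable, the left side has a limit below $1/2$ for each of the finitely many types. Thus, for large $n$, $G_f$ is a mode for every stable $f$. ∎

*Proof of Proposition 4(a).* Call a set of components *winning* if it holds more than half of the total vote. If a single component wins, the rule is one of $k$ dictatorships. These are the only rules for $k\le2$. Since $m(2)\ge2$ by B.3, this settles those cases.

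For $3\le k\le5$, any other rule is determined by its winning two-element sets, which must pairwise intersect.

- For $k=3$, all such sets win, giving one rule.
- For $k=4$, exactly one of any two complementary sets wins, giving four stars and four triangles.
- For $k=5$, the winning sets form an empty family, a star or a triangle, giving the $76$ non-dictatorial cases in Table 1.

By (11), $m(3)\le4$, $m(4)\le12$ and $m(5)\le81$.

For the converse, apply Lemma 2 to the types with one or two positive entries, taking $c_h=s_h=1$ and $\mu_v=\frac14\log z$ with $z=1.52$. Substitute $f(v)=2\cdot\mathbb 1_{\{f(v)=1\}}-1$ and $v_h=2\cdot\mathbb 1_{\{v_h=1\}}-1$, and discard the terms that do not depend on $h$. This gives $U_h(f)\propto z^{n_h}$, where $n_h$ counts the sets of size at most two that contain $h$ and win under $f$.

Table 1 verifies that all $81$ rules are stable for $k=5$. For $k=4$, the vote vectors are $(z^4,z,z,z)$, $(z^3,z,z,z)$ and $(z^2,z^2,z^2,1)$, and stability follows from $1<z^2<3<z^3$. For $k=3$, they are $(z^3,z,z)$ and $(z^2,z^2,z^2)$, and stability follows from $z^2>2$. ∎

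| Rule | Number | Votes | Heaviest losing set | Half of total | Lightest winning set |
|---|---|---|---|---|---|
| dictatorship | 5 | $(z^5,z,z,z,z)$ | 3.040 | 7.097 | 8.114 |
| empty family | 1 | $(1,1,1,1,1)$ | 2.000 | 2.500 | none |
| one set | 10 | $(z,z,1,1,1)$ | 2.520 | 3.020 | 3.040 |
| star of two sets | 30 | $(z^2,z,z,1,1)$ | 3.310 | 3.675 | 3.830 |
| star of three sets | 20 | $(z^3,z,z,z,1)$ | 4.512 | 4.536 | 5.032 |
| star of four sets | 5 | $(z^4,z,z,z,z)$ | 5.338 | 5.709 | 6.858 |
| triangle | 10 | $(z^2,z^2,z^2,1,1)$ | 3.310 | 4.466 | 4.621 |

Table 1: Stability of the 81 rules for $k=5$ and $z=1.52$. Only sets of at most two components are compared.

*Proof of Proposition 4(b).* Any $n$ hyperplanes through the origin divide $\mathbb R^k$ into at most $2\sum_{i<k}\binom{n-1}i\le2n^{k-1}$ regions (Cover, 1965). With $n=2^{k-1}$, (11) gives $m(k)\le2^{k^2}$.

For the lower bound, choose an odd integer $d=k-O(\log k)$ with $d+2\ell\le k$, where $\ell=\lceil\log_2(d+1)\rceil$. By monotonicity, it is enough to use $d+2\ell$ components.

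*Step 1: an auxiliary equation.* Let $v$ range over $\{-1,1\}^d$ and $j$ over the odd integers in $[-d,d]$. Consider the points $x\in(-1,1)^d$ for which no $\langle x,v\rangle$ is an odd integer, and put
$$f_x(v,j)=\operatorname{sign}(\langle x,v\rangle-j),\qquad\Gamma(f)=2^{-d}\sum_{v,j}f(v,j)\,v.$$
Let $\psi$ be the 2-periodic function with $\psi(y)=y$ on $(-1,1)$. If $|y|<d$ and $y$ is not an odd integer, then $\sum_j\operatorname{sign}(y-j)=y-\psi(y)$. Since $2^{-d}\sum_v\langle x,v\rangle v=x$, we obtain
$$x=\Gamma(f_x)+\Psi(x),\qquad\text{where }\ \Psi(x)=2^{-d}\sum_v\psi(\langle x,v\rangle)\,v.\tag{12}$$

*Step 2: a value of $\Psi$ with many preimages.* Let $x$ be uniform on $(-1,1)^d$. The Fourier series of $\psi$ gives, in $L^2$,
$$\Psi_i(x)=\frac2\pi\sum_{n\ge1}\frac{(-1)^{n+1}}n\sin(\pi nx_i)\prod_{i'\ne i}\cos(\pi nx_{i'}).$$
Each product of $d$ trigonometric factors has mean absolute value $(2/\pi)^d$. These products are orthogonal and bounded by one, so the sum over $n>4^d$ has $L^2$ norm at most $2^{-d}$. Therefore
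$$\mathbb E|\Psi_i(x)|\le\frac2\pi(1+d\log4)\Big(\frac2\pi\Big)^d+2^{-d}\le3d\Big(\frac2\pi\Big)^d.$$
Put $\omega=6d^2(2/\pi)^d$. By Markov's inequality, $\Psi$ maps at least half of the volume of $(-1,1)^d$ into $[-\omega,\omega]^d$.

By (12), $\Psi$ is a translation on each of the finitely many regions where $f_x$ is constant. The integral over $[-\omega,\omega]^d$ of the number of preimages is thus at least $2^{d-1}$. Hence some point $x^*$ has at least $\omega^{-d}/2$ preimages. These give distinct functions $f_x$, because $x=\Gamma(f_x)+x^*$.

*Step 3: realization.* Every odd integer $n$ with $|n|\le d$ can be written as $\sum_{i=0}^{\ell-1}\pm2^i$. Let $\Sigma(n)$ be the corresponding vector of signs. In Lemma 2, associate with $(v,j)$ the type
$$\tilde v=\big(v,\ \Sigma(-v_1-\dots-v_d),\ \Sigma(-j)\big),\qquad\mu_{\tilde v}=\varepsilon2^{-d}.$$
For the first $d$ components, take $s_i=1$ and $c_i=\exp(\varepsilon x_i^*)$. For the other $2\ell$, take $s_h=0$, with constants $1,2,\dots,2^{\ell-1}$ followed by $\varepsilon,2\varepsilon,\dots,2^{\ell-1}\varepsilon$.

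If $\Psi(x)=x^*$, then (12) gives $U_i(f_x)=\exp(\varepsilon x_i)$ for $i\le d$. Consequently, as $\varepsilon\to0$,
$$\langle U(f_x),\tilde v\rangle=\sum_{i=1}^dv_i\{\exp(\varepsilon x_i)-1\}-\varepsilon j=\varepsilon(\langle x,v\rangle-j)+O(\varepsilon^2).$$
There are finitely many such $x$, so all the corresponding $f_x$ are stable when $\varepsilon$ is small. Lemma 2 yields
$$m(k)\ge\tfrac12(6d^2)^{-d}(\pi/2)^{d^2}=(\pi/2)^{k^2-O(k\log k)}.\qquad∎$$
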